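# Which subset ARMA models does the Lasso identify? Sum-free lags and random signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset ARMA models are often selected by penalized regression of a time series on its own lags and on lagged residuals from a long autoregression. When both order bounds exceed the true orders, the limiting design is singular, and the Lasso targets the equivalent representation of least $\ell_1$ norm. We ask when this representation is the true model.

Suppose that the bounds are at least twice the largest lag, and that the AR and the MA coefficients each have absolute sum below one. Then the Lasso is consistent for all coefficients on given lags if and only if the AR and MA lags are disjoint and their union is sum-free. We also classify the sign patterns, and show that the constant one cannot be raised.

Much less is needed for random signs. Take $k$ distinct lags with coefficients of comparable size, and let both polynomials stay within a fixed distance below one of the constant 1 on the unit circle. The true model is the target with high probability if each nonzero integer is a sum or difference of two lags in $o(k/\log^6N)$ ways, where $N$ is the larger bound.

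For fixed bounds and under regularity and tuning conditions, the adaptive Lasso with Lasso weights selects the target whenever it is unique. For a multiplicative seasonal MA model with a moderate surplus of lags, we find exactly where this choice is wrong.

**AMS 2000 subject classifications:** Primary 62M10; secondary 62J07, 11B75.

**Keywords and phrases:** Adaptive Lasso, Common factors, Oracle properties, Seasonal models, Sum-free sets.

## 1. INTRODUCTION

Let $\{y_t\}$ be the zero-mean stationary solution of the autoregressive moving-average (ARMA) equation
$$\alpha(B)y_t=\beta(B)\epsilon_t,\qquad \alpha(z)=1+\sum_{j\ge1}\alpha_jz^j,\quad \beta(z)=1+\sum_{j\ge1}\beta_jz^j, \tag{1}$$
where $B$ is the backshift operator and $\alpha,\beta$ are polynomials. Subset selection seeks the lag sets $A=\{j\ge1:\alpha_j\ne0\}$ and $M=\{j\ge1:\beta_j\neq0\}$, given only upper bounds $p,q$ on the two degrees.

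Following Durbin [4] and Hannan and Rissanen [5], one may replace the innovations by residuals from a long autoregression, which turns (1) into a linear regression. Chen and Chan [3] applied the adaptive Lasso [14] to this regression. Their theory concerns least squares weights, but Lasso weights did much better in their simulations, and they left the asymptotics of that version open. They also observed that wide gaps between the lags seemed to help.

A difficulty arises as soon as both bounds are strict. One can then multiply $\alpha$ and $\beta$ by a common factor without changing the process, so the regressors are linearly dependent. Lemma 3.4 of [3], which asserts a nonsingular limiting design, fails in this case. For their Models I–III with $p=q=14$, the null space has dimension seven. The penalty must therefore choose among equivalent representations.

Wilms et al. [12] made such a choice the basis of identification for vector models. They estimate a representation of least penalty, and describe the $\ell_1$ norm as a heuristic for sparsity. Chan, Ling and Yau [2] obtained oracle properties for another Lasso-based ARMA estimator, and [8] used a hierarchical penalty to select the orders. For a fixed regression design, Tardivel and Bogdan [10] showed that the thresholded Lasso recovers the signs of a strong signal exactly when the signal is the unique $\ell_1$ minimizer among equivalent vectors. Dual criteria for such uniqueness are well known [13]. A related common factor problem in blind channel identification was studied in [6]. To our knowledge, none of this work tells which subset ARMA models are their own $\ell_1$ minimizers.

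We show that the answer depends on additive relations among the lags. A set is *sum-free* if it contains no $i,j,i+j$, where $i=j$ is allowed.

Theorem 4.1 determines all sign patterns that are identified throughout the region $\sum_{j\ge1}|\alpha_j|<1$, $\sum_{j\ge1}|\beta_j|<1$, when $p,q$ are at least twice the largest lag. If the signs are unrestricted, $A$ and $M$ must be disjoint with a sum-free union. Thus the lags $\{1,3\}$ are safe, while $\{100,200\}$ and the seasonal pattern $\{1,12,13\}$ are not, despite their gaps.

Theorem 4.5 treats disjoint lag sets with random signs, comparable magnitudes and polynomials uniformly close to 1. For random lags it allows nearly $N=\max(p,q)$ coefficients, up to a factor $\log^6N$. Recovery theorems for all sparse vectors cannot give this, since the null space contains vectors with only two more nonzero entries than the model.

Section 3 links these results to the estimators. It adapts standard arguments, and it answers the question on Lasso weights when the $\ell_1$ minimizer is unique. Section 5 exhibits seasonal models for which the procedure of [3] selects the wrong lags with probability tending to one.

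## 2. THE LASSO PROCEDURE AND EQUIVALENT REPRESENTATIONS

We identify polynomials with their coefficient sequences, and write $\|\cdot\|$ for Euclidean and operator norms. Put
$$\alpha_+=\alpha-1,\quad \beta_+=\beta-1,\quad g=\beta-\alpha,\quad S=A\cup M,\quad N=\max(p,q).$$
A pair $(a,b)$ of polynomials with $a(0)=b(0)=1$, $\deg a\le p$ and $\deg b\le q$ corresponds to the vector $\tau=(-a_1,\dots,-a_p,b_1,\dots,b_q)'$. The true pair corresponds to $\tau^*$.

Let $x_t=(y_{t-1},\dots,y_{t-p},\epsilon_{t-1},\dots,\epsilon_{t-q})'$. Let $\mathbf y$, $\boldsymbol\epsilon$ and $X$ have rows $y_t$, $\epsilon_t$ and $x_t'$ for $n+N<t\le T$. The procedure, with unstandardized columns as in [3], has three steps.

I. Fit an AR($n$) model by least squares. Form $\hat X$ by substituting its residuals $\hat\epsilon_t$ for the $\epsilon_t$ in $X$.

II. Let $\tilde\tau$ minimize $\|\mathbf y-\hat X\tau\|^2+\mu_T\|\tau\|_1$.

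III. Let $\hat\tau$ minimize $\|\mathbf y-\hat X\tau\|^2+\lambda_T\sum_j\hat w_j|\tau_j|$, where $\hat w_j=|\tilde\tau_j|^{-\eta}$ and $\eta>0$. Coordinates with $\tilde\tau_j=0$ are held at zero.

The equivalent representations form the affine space $\mathcal R=\{\tau:\beta a=\alpha b\}$, and $\mathbf y=X\tau+\boldsymbol\epsilon$ for every $\tau\in\mathcal R$. If $\alpha$ and $\beta$ are coprime, $\mathcal R$ consists of the pairs $(\alpha c,\beta c)$ with $c(0)=1$ and
$$\deg c\le r=\min(p-\deg\alpha,\ q-\deg\beta).$$

Call $(f,h)$ a *null pair* if $f(0)=h(0)=0$, $\deg f\le p$, $\deg h\le q$ and $\beta f=\alpha h$. The last equation is equivalent to
$$h-f=\beta_+f-\alpha_+h. \tag{2}$$
The associated combination of regressors is $(h-f\beta/\alpha)(B)\epsilon_t$. Hence the null pairs are exactly the kernel of $\mathbf C=E(x_tx_t')$, and they also annihilate $X$.

We call the model *$\ell_1$-identified* if $\tau^*$ is the unique minimizer of $\|\tau\|_1$ on $\mathcal R$. Equivalently, every nonzero null pair satisfies
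$$\Lambda(f,h):=\|\alpha+f\|_1+\|\beta+h\|_1-\|\alpha\|_1-\|\beta\|_1>0.$$
The null space depends on the coefficients. So, unlike in a fixed design, identification is not a property of the signs alone.

## 3. ASYMPTOTIC PROPERTIES OF THE LASSO-WEIGHTED ESTIMATOR

### 3.1 Assumptions and preliminary results

In this section the model and the bounds are fixed as $T\to\infty$. Let $\mathcal F_t=\sigma(\epsilon_u:u\le t)$.

**A1.** Neither $\alpha$ nor $\beta$ vanishes in $|z|\le1$. They need not be coprime.

**A2.** The innovations are strictly stationary and ergodic, with $E(\epsilon_t|\mathcal F_{t-1})=0$, $E(\epsilon_t^2|\mathcal F_{t-1})=\sigma^2>0$ and $E\epsilon_t^4<\infty$.

**A3.** The order $n$ is nonrandom, $n=o(\sqrt T)$, and $n\ge c_0\log T$ for some $c_0>1/(2\log\rho_0)$. Here $\rho_0$ is the least modulus of a zero of $\beta$, with $\rho_0=\infty$ if $\beta=1$.

**Lemma 3.1.** *Assume A1–A3. Fix $\tau^\circ\in\mathcal R$, with MA polynomial $b$. Put $D=\hat X-X$ and $\tilde{\boldsymbol\epsilon}=\mathbf y-\hat X\tau^\circ$, and let $\Pi$ project on the column space of $\hat X$. Then $\|D\|^2$, $D'\tilde{\boldsymbol\epsilon}$ and $\|\Pi\tilde{\boldsymbol\epsilon}\|^2$ are $O_p(n)$, and $\hat X'\hat X/T\to_p\mathbf C$. Moreover,*
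$$\frac{\hat X'\tilde{\boldsymbol\epsilon}}{\sqrt T}\to_d \mathcal N(0,\Omega),\qquad \Omega=\sigma^2\operatorname{Var}\Big\{\sum_{l=0}^qb_lE(x_{t+l}|\mathcal F_{t-1})\Big\}.$$

*Proof.* For now, index vectors by $n<t\le T$. Let $Y$ contain the first $n$ lags of $y_t$, and let $P$ project on its columns.

For each $j\ge0$, the centered products $\epsilon_t\epsilon_{t-j}$ are martingale differences with variance bounded uniformly in $j$. By Minkowski's inequality, the sample autocovariances of $y_t$ therefore have $L^2$ error $O(T^{-1/2})$, uniformly in the lag. So $Y'Y/T$ is within $O_p(n/\sqrt T)$ of the autocovariance matrix, whose eigenvalues are bounded away from zero. For fixed $l\ge0$, the vector $\epsilon^{(l)}=(\epsilon_{t+l})_t$ satisfies $E\|Y'\epsilon^{(l)}\|^2=O(nT)$. Thus
$$\|P\epsilon^{(l)}\|^2=O_p(n). \tag{3}$$

Write $\epsilon_t=\sum_{j\ge0}\pi_jy_{t-j}$ and $\zeta_t=\sum_{j>n}\pi_jy_{t-j}$. By A3, $E\|\zeta\|^2=o(1)$. The residuals satisfy
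$$\hat\epsilon-\epsilon=-P\epsilon-(I-P)\zeta. \tag{4}$$
This gives $\|D\|^2=O_p(n)$, and the limit of $\hat X'\hat X/T$ follows by ergodicity. It also shows that the shifts of summation range below, which involve boundedly many terms, cost only $O_p(\sqrt n)$.

The martingale $\epsilon^{(l)\prime}\zeta$ has variance $o(1)$, so (3) and (4) give $\epsilon^{(l)\prime}(\hat\epsilon-\epsilon)=O_p(n)$. Since $\tilde{\boldsymbol\epsilon}=\boldsymbol\epsilon-D\tau^\circ$, we get $D'\tilde{\boldsymbol\epsilon}=O_p(n)$. The columns of $\hat X$ are combinations of the first $n+N$ lags of $y_t$. Hence (3), with $n+N$ in place of $n$, gives $\|\Pi\tilde{\boldsymbol\epsilon}\|^2=O_p(n)$.

Finally, let $u_t$ be a coordinate of $x_{t+l}$, and put $\bar u_t=E(u_t|\mathcal F_{t-1})$. Then $u-\bar u$ is a fixed finite combination of the $\epsilon^{(j)}$, so $\|P(u-\bar u)\|=O_p(\sqrt n)$. Also $\bar u_t$ is a fixed finite combination of past observations and innovations, so $\|(I-P)\bar u\|=o_p(1)$ by A3. It follows from (3) and (4) that $u'(\hat\epsilon-\epsilon)=-\bar u'\epsilon+o_p(\sqrt T)$. Consequently
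$$\hat X'\tilde{\boldsymbol\epsilon}=\sum_t\epsilon_t\sum_{l=0}^qb_lE(x_{t+l}|\mathcal F_{t-1})+o_p(\sqrt T),$$
and the martingale central limit theorem applies. □

### 3.2 Oracle properties

**Theorem 3.2.** *Assume A1–A3, $\mu_T/n\to\infty$ and $\mu_T/T\to0$. Put $\varrho_T=1/\mu_T+\mu_T/T$.*

(i) *We have $\|\tilde\tau\|_1\le\min_{\mathcal R}\|\tau\|_1+o_p(1)$. In particular, if $\tau^*$ is not a minimizer, then $\tilde\tau$ stays bounded away from $\tau^*$ with probability tending to one.*

(ii) *If the minimizer $\tau^\circ$ is unique, then $\tilde\tau-\tau^\circ=O_p(\varrho_T)$.*

(iii) *Suppose in addition that $\lambda_T/\sqrt T\to0$ and $\lambda_T\varrho_T^{-\eta}/\sqrt T\to\infty$. Let $H$ be the support of $\tau^\circ$. Then $P(\operatorname{supp}\hat\tau=H)\to1$ and*
$$\sqrt T(\hat\tau_H-\tau^\circ_H)\to_d \mathcal N(0,\ \mathbf C_{HH}^{-1}\Omega_{HH}\mathbf C_{HH}^{-1}).$$

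*Proof.* Let $\tau^\circ$ be any minimizer and $v=\tilde\tau-\tau^\circ$. Comparing the objective at $\tilde\tau$ and $\tau^\circ$ gives
$$\|\hat Xv\|^2+\mu_T(\|\tilde\tau\|_1-\|\tau^\circ\|_1)\le2v'\hat X'\tilde{\boldsymbol\epsilon}. \tag{5}$$
Since $2v'\hat X'\tilde{\boldsymbol\epsilon}-\|\hat Xv\|^2\le\|\Pi\tilde{\boldsymbol\epsilon}\|^2=O_p(n)$, part (i) follows. In particular $v=O_p(1)$.

For (ii), write $v=v_0+v_1$ with $v_0\in\ker\mathbf C$ and $v_1\perp\ker\mathbf C$. Uniqueness and piecewise linearity give $\|\tau^\circ+v_0\|_1-\|\tau^\circ\|_1\ge c\|v_0\|$ for a constant $c>0$. We also have $\|\hat Xv\|^2\ge\frac12\|Xv_1\|^2-\|Dv\|^2$ and $v_0'\hat X'\tilde{\boldsymbol\epsilon}=v_0'D'\tilde{\boldsymbol\epsilon}$. After decreasing $c$, Lemma 3.1 and (5) yield, with probability tending to one,
$$cT\|v_1\|^2+\{c\mu_T-O_p(n)\}\|v_0\|\le O_p(\sqrt T+\mu_T)\|v_1\|.$$
Thus $v_1=O_p(T^{-1/2}+\mu_T/T)$ and $v_0=O_p\{(\sqrt T+\mu_T)^2/(T\mu_T)\}$. Both are $O_p(\varrho_T)$.

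For (iii), note that $\mathbf C_{HH}$ is nonsingular. Otherwise the $\ell_1$ norm would be linear near $\tau^\circ$ along a line in $\mathcal R$, contradicting uniqueness. Define a candidate that vanishes off $H$ and on $H$ equals
$$\tau^\circ_H+(\hat X_H'\hat X_H)^{-1}\Big\{\hat X_H'\tilde{\boldsymbol\epsilon}-\tfrac12\lambda_T(\hat w_j\operatorname{sgn}\tau_j^\circ)_{j\in H}\Big\}.$$
The weights on $H$ are $O_p(1)$, so the candidate has the stated limit law. With probability tending to one it has the signs of $\tau^\circ$, and then it satisfies the optimality equations on $H$. Off $H$, the gradient of the squared error at the candidate is $O_p(\sqrt T)$, whereas $\lambda_T\hat w_j/\sqrt T\to_p\infty$. The remaining optimality conditions therefore hold strictly, and the candidate is the unique solution of Step III. □

For $\mu_T\asymp\sqrt T$, the conditions on $\lambda_T$ are those of [3]. The limit law is that of least squares on the columns $H$ of $\hat X$.

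Its covariance is not in general the matrix $\sigma^2\mathbf C_{HH}^{-1}$ given in [3, Theorem 3.7], because the error in the residuals contributes at order $\sqrt T$. For example, take an MA(2) model with $\beta_1\beta_2\neq0$, $p=0$ and $q=2$. The second coefficient has limiting variance $1+\beta_1^2$ rather than 1.

## 4. LAG PATTERNS IDENTIFIED BY THE LASSO

Throughout, $S$ is nonempty. Put $s_j=\operatorname{sgn}g_j$ for $j\in S$, and $s_j=0$ otherwise.

### 4.1 Sum-free lags

Consider two conditions on the signs of the coefficients.

**P1.** $\alpha_j\beta_j\le0$ for all $j\ge1$.

**P2.** Whenever $i,j,i+j\in S$, the product $s_is_js_{i+j}$ equals $-1$ if $j\in M$, and equals $+1$ if $j\in A$.

Under P1 we have $\beta_j=s_j|\beta_j|$ and $\alpha_j=-s_j|\alpha_j|$ for $j\ge1$. The product in P2 is symmetric in $i$ and $j$. So P2 forces both $i$ and $j$ to lie in $M\setminus A$, or both in $A\setminus M$.

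**Theorem 4.1 (Classification of sign patterns).**

(i) *If P1 and P2 hold, $\|\alpha_+\|_1<1$ and $\|\beta_+\|_1<1$, then the model is $\ell_1$-identified for all order bounds.*

(ii) *Suppose a sign pattern violates P1 or P2, and $p,q\ge2\max S$. Then there are arbitrarily small coefficients with this pattern for which $\tau^*$ does not minimize the $\ell_1$ norm on $\mathcal R$.*

*Proof.* (i) We construct a dual certificate from the sign sequence itself. For $j\ge1$, put
$$u_j=-\sum_{i\ge0}\beta_is_{i+j},\qquad v_j=\sum_{i\ge0}\alpha_is_{i+j},$$
where $\alpha_0=\beta_0=1$. Every null pair satisfies $\langle u,f\rangle+\langle v,h\rangle=\langle s,\alpha h-\beta f\rangle=0$.

For $j\notin S$, we have $|u_j|\le\|\beta_+\|_1<1$ and $|v_j|\le\|\alpha_+\|_1<1$. For $j\in S$, P1 and P2 give
$$u_j=-s_j\Big(1-\sum_{i\in M:\ i+j\in S}|\beta_i|\Big),\qquad v_j=s_j\Big(1-\sum_{i\in A:\ i+j\in S}|\alpha_i|\Big). \tag{6}$$
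The first sum is empty when $j\in A$, and the second is empty when $j\in M$. Thus $u=\operatorname{sgn}\alpha$ on $A$, $v=\operatorname{sgn}\beta$ on $M$, and all entries of $u$ and $v$ lie in $[-1,1]$. It follows that
$$\Lambda(f,h)\ge\sum_j(1-|u_j|)|f_j|+\sum_j(1-|v_j|)|h_j|\ge0.$$

Suppose $\Lambda(f,h)=0$. Then $f$ and $h$ vanish off $S$. By (6), $f_j=0$ whenever $i+j\in S$ for some $i\in M$, and $h_j=0$ whenever $i+j\in S$ for some $i\in A$. Hence $\beta_+f$ and $\alpha_+h$ vanish on $S$, and (2) shows that $h=f$. Then $gf=0$. Since $g\ne0$, we conclude that $f=h=0$.

(ii) If $c(0)=0$ and $\deg c\le\max S$, then $(f,h)=(\alpha c,\beta c)$ is a null pair. We find one along which $\Lambda$ has a negative one-sided derivative at zero. Write $t=\|\tau^*\|_1$.

If $\alpha_j\beta_j>0$, take $c=-(\operatorname{sgn}\alpha_j)z^j$. Lag $j$ contributes $-2$ to the derivative, and the other lags contribute at most $t$. So any $t<2$ will do.

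Now suppose that P1 holds and that P2 fails at $i$, $j$ and $l=i+j$. If $j\in M$ and $s_is_js_l=1$, put $\omega=-s_j$. Otherwise $j\in A$ and $s_is_js_l=-1$, and we put $\omega=s_j$. In both cases $\omega s_is_l=-1$. Take
$$c=\omega z^j+c_lz^l,\qquad c_l=\begin{cases}-\omega\alpha_i,&l\in M,\\-\omega\beta_i,&l\notin M.\end{cases}$$

At lag $j$ we have $f_j=h_j=\omega$. One of the two absolute values decreases at unit rate and the other increases at unit rate, so this lag contributes zero.

At lag $l$, the pair $(f_l,h_l)$ is $(0,\omega g_i)$ if $l\in M$, and $(-\omega g_i,0)$ otherwise. Either way this lag contributes $\omega s_lg_i=-|g_i|$.

All other lags together contribute at most $(t-|g_i|)+|g_i|t$. The derivative is therefore at most $t-(2-t)|g_i|$. This is negative whenever $t<2/3$ and $|g_i|\ge3t/4$. □

**Corollary 4.2.** *Fix $A$ and $M$, let $p,q\ge2\max S$, and adopt the assumptions of Theorem 3.2 on the innovations, $n$ and $\mu_T$. The Lasso is consistent for every model with these lag sets and $\|\alpha_+\|_1,\|\beta_+\|_1<1$ if and only if $A\cap M=\emptyset$ and $A\cup M$ is sum-free. In that case, with $\lambda_T$ as in Theorem 3.2(iii), the adaptive Lasso selects the true lags with probability tending to one.*

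*Proof.* If the lag sets are disjoint and their union is sum-free, P1 and P2 hold for all signs. A common lag allows a violation of P1. For disjoint sets, a relation $i+j=l$ allows a violation of P2 by the choice of $s_l$. Now apply Theorems 4.1 and 3.2. □

For a pure AR or MA model, P2 says that the coefficient at lag $i+j$ has the sign opposite to the product of those at $i$ and $j$. Thus every stationary autoregression $y_t=\sum_j\phi_jy_{t-j}+\epsilon_t$ with $\phi_j\ge0$ is identified, however dense it is and however many MA lags are offered.

**Remark 4.3.** The constant one cannot be raised, even for invertible models with sum-free lags. Let $p,q\ge22$ and
$$\alpha=1,\qquad \beta=1+\gamma g_0+\nu(z^5-z^7+z^9-z^{11}),\qquad g_0=(z-z^3)/2.$$
In the closed unit disc, $|g_0|<1$ except at $z=\pm\mathrm i$, where $g_0=\pm\mathrm i$. So $\beta$ is invertible for $(\gamma,\nu)$ near $(1,0)$.

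Take $\nu>0$ and $c=-(1-\gamma g_0)z^5$. Then $\|c\|_1=1+\gamma$ and
$$\beta c=-z^5+\gamma^2(z^7-2z^9+z^{11})/4+O(\nu).$$
The derivative of $\Lambda$ along $(c,\beta c)$ is $\gamma-\gamma^2+O(\nu)$. This is negative for any $\gamma>1$ once $\nu$ is small.

### 4.2 Random signs

The counterexamples to P2 above use one dominant coefficient. We now show that balanced coefficients with random signs tolerate many additive relations.

Fix disjoint sets $A$ and $M$, let $k=|S|$ and $N\ge3$, and define
$$\Delta=\max_{l\ne0}\ \max_{\pm}\ \#\{(i,j)\in S^2:i\pm j=l\},\qquad \varepsilon=\Big(\frac{\Delta\log^6N}{k}\Big)^{1/4}.$$
Suppose that
$$g_i=\delta\xi_is_i\quad(i\in S),\qquad K^{-1}\le\xi_i\le1, \tag{7}$$
where the $\xi_i$ are fixed, the $s_i$ are independent uniform signs, and $\delta>0$ is a scale factor.

Embed all sequences in $\mathbb R^{4N}$, with cyclic shift $Z$. None of the products used below wraps around. Put $G=\sum_{i\in S}\xi_is_iZ^i$ and $\kappa=\sum_i\xi_i^2$. Let $P_J$ be the coordinate projection on $J$. For $\varepsilon\le1$, put
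$$m=\lceil\sqrt{k\Delta}/\log^2N\rceil,\qquad \Gamma=\sqrt m\log^2N.$$
Then $m\le2k$, and
$$\Gamma\sqrt{\log N}\le2\varepsilon\sqrt k,\qquad\sqrt\Delta\log N\le\varepsilon\sqrt k,\qquad\sqrt{\Delta\log N}\le\varepsilon\sqrt m. \tag{8}$$
Let $\mathcal D$ be the set of vectors of norm at most one that have at most $m$ nonzero entries, all in $[1,N]$.

We use the following published results, in which $C$ is an absolute constant.

(a) For fixed matrices $W_i$ with dimensions at most a fixed power of $N$, integration of [11, Theorem 1.5] gives
$$E\Big\|\sum s_iW_i\Big\|^2\le C\log N\,\max\Big(\Big\|\sum W_iW_i'\Big\|,\Big\|\sum W_i'W_i\Big\|\Big).$$

(b) The expected supremum of the absolute values of forms $\sum_{i\ne i'}s_is_{i'}W_{ii'}$ is at most four times that of $\sum_{i,i'}s_i\bar s_{i'}W_{ii'}$, where $\bar s$ is an independent copy of $s$ [7, Theorem 2.4].

(c) Let $\mathcal W$ be a symmetric set of matrices, with Frobenius radius $d_F$ and Talagrand functional $\gamma_2$ for the operator norm. By [7, Theorem 1.4],
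$$E\sup_{W\in\mathcal W}\big|\|Ws\|^2-E\|Ws\|^2\big|\le C(d_F\gamma_2+\gamma_2^2).$$

(d) For the norm $\|x\|_*$ given by the largest modulus of the discrete Fourier transform, $\gamma_2(\mathcal D,\|\cdot\|_*)\le C\Gamma$ [7, Section 4].

For a fixed matrix $U$, the map $s\mapsto UGx$ has operator norm at most $\|U\|\|x\|_*$ and depends linearly on $x$. So (c) and (d) give
$$E\sup_{x\in\mathcal D}\|UGx\|\le C\sup_{x\in\mathcal D}\Big(\sum_{i\in S}\|UZ^ix\|^2\Big)^{1/2}+C\|U\|\Gamma. \tag{9}$$
The same holds with $G'$ and $Z^{-i}$ in place of $G$ and $Z^i$.

**Lemma 4.4.** *Let $\varepsilon\le1$. Let $J$ range over the sets $S\cup I$ with $I\subset[1,N]\setminus S$ and $|I|\le m$. Each of the following variables, none of which depends on $\delta$, has expectation at most $C\varepsilon$:*
$$V_1=k^{-1/2}\max_J\|P_JGP_J\|,$$
$$V_2=k^{-1}\max_J\ \max_{\|x\|\le1,\ \operatorname{supp}x\subset J}\big(\kappa\|x\|^2-\|Gx\|^2\big),$$
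$$V_3=\frac1{\delta\sqrt m}\max_{1\le j\le N}\Big(\Big|\sum_{i\in A}\alpha_is_{i+j}\Big|+\Big|\sum_{i\in M}\beta_is_{i+j}\Big|\Big).$$

*Proof.* For fixed $j\ge1$, the pairs $\{i,i+j\}\subset S$ are the edges of a forest with at most $\Delta$ edges. The products $s_is_{i+j}$ are therefore independent uniform signs. Hoeffding's inequality and a union bound give $EV_3\le C\sqrt{\Delta\log N/m}\le C\varepsilon$.

For $V_1$, split the matrix into blocks indexed by $S$ and $I$. For the $(S,S)$ block, both variance matrices in (a) are diagonal with entries at most $\Delta$. Its expected norm is thus at most $C\sqrt{\Delta\log N}$.

For $x\in\mathcal D$ we have $\sum_{i\in S}\|P_SZ^{\pm i}x\|^2\le\Delta$. By (9), the two mixed blocks contribute at most $C(\sqrt\Delta+\Gamma)$, uniformly in $I$.

The $(I,I)$ block is bounded by the supremum of $\langle y,Gx\rangle$ over $x,y\in\mathcal D$. This process has subgaussian increments for the metric $\|x-\tilde x\|_*+\|y-\tilde y\|_*$. Generic chaining [9] and (d) bound its expected supremum by $C\Gamma$. Now (8) gives $EV_1\le C\varepsilon$.

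For $V_2$, consider the blocks of $G'G-\kappa\,\mathrm{Id}$. By (c) and (d), the $(I,I)$ block has expected maximal norm at most $C(\sqrt k\,\Gamma+\Gamma^2)\le C\varepsilon k$.

In the mixed block $P_SG'GP_I$, the terms with $i=i'$ vanish because $P_SP_I=0$. By (b), we may replace $G'$ by $\bar G'$, where $\bar G$ is an independent copy of $G$. Condition on $\bar G$ and use (9) with $U=P_S\bar G'$. For $x\in\mathcal D$,
$$\sum_{i\in S}\|UZ^ix\|^2=\sum_{i,j\in S}(\bar G'x)_{j-i}^2\le km+\Delta\|\bar G\|^2.$$
Here the terms with $i=j$ are bounded using $|(\bar G'x)_0|\le\|x\|_1\le\sqrt m$. By (a), $E\|\bar G\|^2\le Ck\log N$. The mixed block therefore contributes at most
$$C\big\{\sqrt{km}+(\sqrt\Delta+\Gamma)\sqrt{k\log N}\big\}\le C\varepsilon k.$$

The $(S,S)$ block is not small, because of the identity $j+j'=j'+j$. However, the large part has a favorable sign. With $\hat g=g/\delta$, the block equals
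$$\hat g\hat g'-\operatorname{diag}(\xi_i^2)+R,\qquad R_{jj'}=\sum\xi_i\xi_{i'}s_is_{i'},$$
where the sum is over $i,i'\in S$ with $i+j=i'+j'$, $i\ne i'$ and $i\ne j'$. The first term is positive semidefinite, and the second has norm at most one.

Decouple $R$ by (b), and apply (a) to $s$ and then to $\bar s$. This bounds $E\|R\|$ by $C\log N$ times the largest norm of four arrangements of the coefficient array as a matrix:

- With rows $(j,i)$ and columns $(j',i')$, every row and column sum is at most $\Delta$, since $j+i=j'+i'$.
- With rows $(j,i')$ and columns $(j',i)$, the same bound holds, since $j-i'=j'-i\ne0$.
- With rows $j$ and columns $(j',i,i')$, the row sums are at most $k\Delta$ and the column sums are at most one.
- With rows $(j,i,i')$ and columns $j'$, these last two bounds are interchanged.

The entries are nonnegative and $\Delta\le k$, so each norm is at most $\sqrt{k\Delta}$. Hence $E\|R\|\le C\sqrt{k\Delta}\log N\le C\varepsilon k$. Adding the blocks, and using $1\le\varepsilon k$, gives $EV_2\le C\varepsilon$. □

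**Theorem 4.5 (Random signs).** *Let $A$ and $M$ be disjoint, assume (7), and fix $0<\vartheta<1$. There is a constant $C_0$, depending only on $K$ and $\vartheta$, such that the following holds with probability at least $1-C_0\varepsilon$ over the signs. The model is $\ell_1$-identified for every $\delta>0$ for which*
$$|\alpha(z)-1|\le\vartheta\quad\text{and}\quad|\beta(z)-1|\le\vartheta\qquad(|z|=1). \tag{10}$$

*Proof.* We may assume $\varepsilon\le1$. Constants now depend on $K$ and $\vartheta$. Suppose that
$$V_1\le\frac{1-\vartheta}{8K},\qquad V_2\le\frac{3}{4K^2}. \tag{11}$$
By (10), $\|g\|\le2$, and so $\delta\sqrt k\le2K$.

Let $(f,h)$ be a null pair, and put $L=\sum_{j\notin S}(|f_j|+|h_j|)$. We separate the large entries as in [1]. Let $I$ consist of the $m$ indices in $[1,N]\setminus S$ with the largest $|f_j|+|h_j|$, or of all these indices if there are fewer. Put $J=S\cup I$. The restrictions of $f$ and $h$ to $J^c$ each have norm at most $L/\sqrt m$.

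Write $x=f_J$ and $e=h_J-f_J$. The null equation gives
$$\Phi:=gx-\alpha e=\alpha h_{J^c}-\beta f_{J^c},\qquad\|\Phi\|\le4L/\sqrt m.$$
By (10), $\langle e,\alpha e\rangle\ge(1-\vartheta)\|e\|^2$. Both $e$ and $x$ are supported on $J$, so
$$(1-\vartheta)\|e\|\le V_1\delta\sqrt k\,\|x\|+\|\Phi\|.$$
On the other hand, $\kappa\ge k/K^2$ and (11) imply
$$\frac{\delta\sqrt k}{2K}\|x\|\le\|gx\|\le\|\Phi\|+2\|e\|.$$
Together with (11), these inequalities give $\delta\sqrt k\|x\|+\|e\|\le CL/\sqrt m$. Since $\delta\sqrt k\le2K$,
$$\|f_S\|_1+\|h_S\|_1\le\sqrt k\,(2\|x\|+\|e\|)\le\frac{CL}{\delta\sqrt m}.$$
Also $\delta\sqrt m\le3K$. Hence, for a constant $C_1$,
$$\|f\|_1+\|h\|_1\le\frac{C_1L}{\delta\sqrt m}. \tag{12}$$

Because $A$ and $M$ are disjoint, a lag $j\in S$ contributes at least $s_j(h_j-f_j)$ to $\Lambda$. By (2) and (12),
$$\Lambda(f,h)\ge L+\langle s,\beta_+f-\alpha_+h\rangle\ge L-\delta\sqrt m\,V_3(\|f\|_1+\|h\|_1)\ge(1-C_1V_3)L.$$
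By (12), $L>0$ for every nonzero null pair. The model is therefore identified when (11) holds and $V_3\le1/(2C_1)$. These events do not involve $\delta$. By Lemma 4.4 and Markov's inequality, they hold together with probability at least $1-C_0\varepsilon$. □

Condition (10) implies A1. It always holds for $\delta\le\vartheta/k$. With high probability it also holds when $\delta$ is a small multiple of $(k\log N)^{-1/2}$, which for large $k$ is far outside the region of Theorem 4.1.

For an example, let $p=q=N$, and include each lag up to $N/2$ independently with a common probability. Each count in the definition of $\Delta$ is bounded by two binomial variables plus one, so Chernoff's bound gives $\Delta=O_p(k^2/N+\log N)$. The probability of failure thus tends to zero when
$$\log^7N\ll k\ll N/\log^6N.$$
By comparison, the expected number of relations $i+j=l$ is of order $k^3/N$, so such sets typically cease to be sum-free near $k=N^{1/3}$.

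## 5. AN APPLICATION TO SEASONAL MODELS

Consider the differenced airline model, with period $d$:
$$y_t=(1+\theta B)(1+\Theta B^d)\epsilon_t,\qquad0<|\theta|,|\Theta|<1.$$
The coefficient at lag $d+1$ is the product of those at lags 1 and $d$. This is exactly the sign pattern that P2 excludes. The magnitudes are tied together as well, so a separate calculation is needed.

**Proposition 5.1.** *Suppose that $r=\min(p,q-d-1)$ satisfies $1\le r\le d-2$. If $|\theta|>|\Theta|/(1+|\Theta|)$, the model is $\ell_1$-identified. If $|\theta|<|\Theta|/(1+|\Theta|)$, the unique $\ell_1$ minimizer is*
$$a(z)=\sum_{j=0}^r(-\theta z)^j,\qquad b(z)=\{1-(-\theta z)^{r+1}\}(1+\Theta z^d).$$
*In the second case, under the conditions of Theorem 3.2(iii), the adaptive Lasso selects the AR lags $1,\dots,r$ and the MA lags $r+1$, $d$, $d+r+1$, with probability tending to one.*

*Proof.* The representations are $(c,\beta c)$ with $c_0=1$ and $\deg c\le r$. Put $t=|\theta|$, $Q=1+|\Theta|$ and $e_j=|c_j+\theta c_{j-1}|$, where $c_{r+1}=0$. The polynomial $(1+\theta z)c$ has degree below $d$. Up to an additive constant, the objective is therefore
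$$F(c)=\sum_{j=1}^r|c_j|+Q\sum_{j=1}^{r+1}e_j.$$

The first case is $Q(1-t)<1$. Summing the inequalities $e_j\ge t|c_{j-1}|-|c_j|$ gives
$$F(c)\ge Qt+\{1-Q(1-t)\}\sum_{j=1}^r|c_j|.$$
Since $F(1)=Qt$, the unique minimizer is $c=1$.

The second case is $Q(1-t)>1$. Use $|c_l|\ge t^l-\sum_{j=1}^lt^{l-j}e_j$ and $e_{r+1}=t|c_r|$ to obtain
$$F(c)\ge\sum_{l=1}^rt^l+Qt^{r+1}+\Big(Q-\frac1{1-t}\Big)\sum_{j=1}^r(1-t^{r+1-j})e_j.$$
Equality holds when $e_1=\dots=e_r=0$, that is, when $c_j=(-\theta)^j$. All the coefficients of the $e_j$ are positive, so this is the unique minimizer. The last assertion follows from Theorem 3.2. □

For monthly data, take $\theta=-0.3$, $\Theta=-0.8$ and $p=q=14$. The true model has MA lags $\{1,12,13\}$. The procedure instead settles on AR lag 1 and MA lags $\{2,12,14\}$. The limiting model describes the same process, so residual diagnostics cannot be expected to expose the error. Raising both bounds to 23 increases the number of selected terms from four to thirteen.

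## 6. CONCLUSION

With surplus lags on both sides, the Lasso must choose among equivalent ARMA representations, and additive relations among the true lags govern that choice. Within the $\ell_1$ region of Theorem 4.1, disjoint sum-free lags are exactly those that are safe for all coefficients. Balanced coefficients with random signs permit far denser lag sets, whereas multiplicative seasonal structure can lead to a stable but wrong selection.

Our limit theory keeps the order bounds fixed and uses nonrandom tuning sequences. Theorem 4.5 concerns the target of the Lasso, and does not give the sample size needed to reach it as $N$ grows. We have also not treated standardized columns, which change the relative cost of AR and MA terms, or the adaptive step when the $\ell_1$ minimizer is not unique. Finally, it would be interesting to know whether the logarithms in Theorem 4.5 can be removed, so that random lag sets of positive density are identified.

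## REFERENCES

[1] Candès, E. J., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics* **59** 1207–1223.

[2] Chan, N. H., Ling, S. and Yau, C. Y. (2020). Lasso-based variable selection of ARMA models. *Statistica Sinica* **30** 1925–1948.

[3] Chen, K. and Chan, K.-S. (2011). Subset ARMA selection via the adaptive Lasso. *Statistics and Its Interface* **4** 197–205.

[4] Durbin, J. (1960). The fitting of time series models. *Int. Statist. Rev.* **28** 233–244.

[5] Hannan, E. J. and Rissanen, J. (1982). Recursive estimation of mixed autoregressive-moving average order. *Biometrika* **69** 81–94.

[6] Kammoun, A., Aïssa-El-Bey, A., Abed-Meraim, K. and Affes, S. (2010). Robustness of blind subspace based techniques using $\ell_p$ quasi-norms. *IEEE Workshop on Signal Processing Advances in Wireless Communications*.

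[7] Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics* **67** 1877–1904. Numbering as in arXiv:1207.0235.

[8] Liu, Y. and Davanloo Tajbakhsh, S. (2024). Fitting ARMA time series models without identification: a proximal approach. *Proceedings of Machine Learning Research* **238**.

[9] Talagrand, M. (2005). *The Generic Chaining.* Springer, Berlin.

[10] Tardivel, P. J. C. and Bogdan, M. (2022). On the sign recovery by LASSO, thresholded LASSO and thresholded Basis Pursuit Denoising. *Scandinavian Journal of Statistics* **49**. arXiv:1812.05723.

[11] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

[12] Wilms, I., Basu, S., Bien, J. and Matteson, D. S. (2023). Sparse identification and estimation of large-scale vector autoregressive moving averages. *Journal of the American Statistical Association* **118** 571–582.

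[13] Zhang, H., Yin, W. and Cheng, L. (2015). Necessary and sufficient conditions of solution uniqueness in 1-norm minimization. *Journal of Optimization Theory and Applications* **164** 109–122.

[14] Zou, H. (2006). The adaptive Lasso and its oracle properties. *Journal of the American Statistical Association* **101** 1418–1429.
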